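# The Limits of a Grace Period against Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Fortnow and Whang asked whether a grace period makes optimal play possible against probabilistic finite automata, as it does against deterministic ones. We show that it does not, and we determine how close a player can come. Let $\Delta_k$ be the most a player could gain, in expected limit of the means payoff, by changing strategy after round $k$.

For every nontrivial game we construct an automaton against which some strategy is optimal after every history, yet no recursive or even hyperarithmetic strategy makes $\Delta_k$ decay exponentially. Against a second automaton, no strategy at all does so. The exponential threshold is sharp. For every nondecreasing polynomial-time function $f(k)=o(k)$, a single deterministic polynomial-time strategy achieves $\Delta_k\le 2^{-f(k)}$, for all large $k$, against every probabilistic automaton.

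## 1 Introduction

Suppose you play Prisoner's Dilemma forever against a machine whose design you do not know. To find out how to make it cooperate you have to experiment, and any experiment might cause it to defect permanently. So no strategy is best against every machine. A reasonable player hopes for less: after some round, nothing could be gained by playing differently from then on.

Fortnow and Whang [FW94] call such a strategy *eventually optimal*, and they call the forgiven rounds a *grace period*. Building on Gilboa and Samet [GS89], they found one recursive strategy that is eventually optimal against every deterministic finite automaton. They also showed that against polynomial-time opponents even approximate eventual optimality can be out of reach of recursive strategies.

Now give the finite automaton a coin. Fortnow and Whang showed that an optimal strategy may then fail to exist. The loss in their example comes from a single decision, however, and a grace period forgives it. They left three questions open.

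1. Can a probabilistic automaton have no eventually optimal response?
2. Can it have no recursive, or no polynomial-time, eventually $\epsilon$-optimal response for some $\epsilon>0$?
3. Is some recursive or polynomial-time strategy eventually optimal against all probabilistic automata?

The answer to the second question is no. This follows from a later theorem of Chatterjee, Saona and Ziliotto [CSZ22]: every finite partially observable Markov decision process (POMDP) has $\epsilon$-optimal strategies with finite memory. Those strategies depend on the process and on $\epsilon$.

We answer the other two questions, in a quantitative form. Let $\Delta_k$ be the payoff that Player I could still gain by changing strategy after round $k$. In every nontrivial game, including Prisoner's Dilemma and Matching Pennies, we construct an automaton against which no strategy makes $\Delta_k$ decay exponentially under the limit of the means payoff (Theorem 3.2). In particular $\Delta_k$ never reaches zero. So the first answer is yes and the third is no.

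One might think that the only obstacle is a supremum that is not attained. The same theorem gives an automaton against which the supremum is attained *after every history*, and yet no hyperarithmetic strategy achieves exponential decay. This holds even for randomized strategies designed for that one automaton.

On the other side, a deterministic polynomial-time strategy that knows nothing about its opponent achieves $\Delta_k\le 2^{-f(k)}$ for all large $k$, for any prescribed nondecreasing polynomial-time $f(k)=o(k)$ (Theorem 3.6). This one strategy is eventually $\epsilon$-optimal for every $\epsilon>0$ against every probabilistic automaton.

Opponents with a best response but no recursive best response were constructed by Knoblauch [Kno94] and by Nachbar and Zame [NZ96]. Dargaj and Simonsen [DS20] characterized the games that have them under the limit of the means payoff. In these works the opponent is a Turing machine. Ours has finitely many states.

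For probabilistic automata, Madani, Hanks and Condon [MHC03] showed that the optimal long-run payoff cannot be effectively approximated. The work closest to our lower bound is that of Chadha, Sistla and Viswanathan [CSV09]. They showed that it is $\Sigma^1_1$-complete to decide whether some infinite word drives a probabilistic automaton into an absorbing state with at least a given probability. The connection between these automata and the analytical hierarchy is thus theirs. Their result concerns meeting a threshold exactly from the initial state.

We face three further difficulties. A grace period lets Player I cheat for free at the start. He must be able to recover from any history without being able to restart forever. Finally, a probabilistic automaton that checks a computation in the usual way charges an exponentially small price for a late error, which is exactly the decay we want to exclude. We overcome these by making errors persistent, making communication costly, and tying restarts to a probabilistic clock. The underlying method of checking counters with coins goes back to Freivalds [Fre81] and Condon and Lipton [CL89].

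For learning an unknown opponent, Freund et al. [FKM+95] gave efficient algorithms against restricted probabilistic automata. Even-Dar, Kakade and Mansour [EKM05] gave a randomized algorithm that attains the optimal average reward in connected POMDPs. Our upper bound is in the spirit of the latter. It needs neither connectivity nor randomness, and it supplies the rate that matches our lower bound.

## 2 Definitions and Preliminaries

### 2.1 Games and automata

A stage game has finite action sets $S_{\rm I}$ and $S_{\rm II}$. Only Player I's payoff $u$ matters here. We assume that $u$ is not constant and rescale it to have minimum 0 and maximum 1.

The game is *nontrivial* if $|S_{\rm I}|\ge2$ and no action of Player I earns 1 against all actions of Player II. In a trivial game a constant strategy is optimal against every opponent.

A *probabilistic automaton* has a finite set of states, an initial distribution, and an action of Player II for each state. After each round it moves to a random state, whose distribution depends on the current state and on Player I's action. Player I sees the actions but not the states. The automata we construct have rational probabilities, so they implement *behavioral regular strategies* in the sense of [FW94]. Our upper bound allows real probabilities.

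A *strategy* of Player I maps finite histories of actions to distributions on $S_{\rm I}$. It is *pure* if it never randomizes. Fix an automaton, let $u_t$ be the payoff in round $t$, and let $\mu_t=(u_1+\dots+u_t)/t$. The *limit of the means* and *discounted* payoffs of a strategy $\sigma$ are
$$\pi(\sigma)=E\Big[\liminf_{t\to\infty}\mu_t\Big],\qquad \pi^\delta(\sigma)=E\Big[(1-\delta)\sum_{t\ge1}\delta^{t-1}u_t\Big].$$
The standard comparison of Abel and Cesàro means, together with Fatou's lemma, gives
$$\pi(\sigma)\le\liminf_{\delta\to1}\pi^\delta(\sigma)\le\limsup_{\delta\to1}\pi^\delta(\sigma)\le E\Big[\limsup_{t\to\infty}\mu_t\Big].\tag{1}$$
By the *strong law* we mean that averages of bounded martingale differences tend to zero almost surely.

### 2.2 Grace periods

Write $\sigma'\sim_k\sigma$ if the two strategies agree in the first $k$ rounds, that is, on all histories of length less than $k$. The *gap after $k$ rounds*, for each of the two payoffs, is
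$$\Delta_k(\sigma)=\sup_{\sigma'\sim_k\sigma}\big(\pi(\sigma')-\pi(\sigma)\big),\qquad \Delta^*_k(\sigma)=\sup_{\sigma'\sim_k\sigma}\ \limsup_{\delta\to1}\big(\pi^\delta(\sigma')-\pi^\delta(\sigma)\big).$$
Both lie in $[0,1]$ and are nonincreasing in $k$.

For either payoff, $\sigma$ is *optimal* if its gap is 0 at $k=0$. It is *eventually optimal* if its gap is 0 for some $k$, and *eventually $\epsilon$-optimal* if its gap is at most $\epsilon$ for some $k$. It is *eventually dominant* against a class of opponents if it is eventually optimal against each of them. These are the notions of [FW94], with expectations taken. Our lower bounds use only pure deviations $\sigma'$ when $\sigma$ is pure.

We use two more terms for the limit of the means payoff.

- A strategy $\sigma$ has an *exponentially small gap* if, for some $\theta<1$, we have $\Delta_k(\sigma)\le\theta^k$ for all large $k$.
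- A strategy $\sigma$ is *optimal after every history* if, for every $k$ and every strategy $\tau$, following $\tau$ for $k$ rounds and $\sigma$ afterwards gives $\Delta_k=0$.

### 2.3 Trees and computability

A set $Z$ *computes* a strategy if a machine with oracle $Z$ can approximate its probabilities to any requested precision. A strategy is *hyperarithmetic* if some hyperarithmetic set computes it. The hyperarithmetic sets include the recursive sets and are closed under Turing reductions and the jump $Z\mapsto Z'$.

A *tree* is a nonempty prefix-closed set of finite sequences of natural numbers. A *path* is an infinite sequence all of whose prefixes are in the tree. We use three classical facts; see [Rog67, Sac90].

- **(T1)** Some recursive tree has a path but no hyperarithmetic path (Kleene).
- **(T2)** For every hyperarithmetic set $H$, some recursive tree has exactly one path, and that path computes $H$.
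- **(T3)** It is $\Sigma^1_1$-hard to decide, from a decision procedure for a tree, whether the tree has a path.

## 3 Main Results

We begin with the theorem whose limits we want to find.

**Theorem 3.1 (Fortnow–Whang)** *In every game, one recursive strategy is eventually optimal against all deterministic finite automata.*

For probabilistic automata a much weaker conclusion already fails, even when the opponent is known.

**Theorem 3.2** *For every nontrivial game with the limit of the means payoff there are probabilistic automata $M_1$ and $M_2$ with the following properties.*

1. *Against $M_1$, every strategy $\sigma$ has $\limsup_k\Delta_k(\sigma)^{1/k}=1$.*
2. *Against $M_2$, some pure strategy is optimal after every history, but every hyperarithmetic strategy $\sigma$ has $\limsup_k\Delta_k(\sigma)^{1/k}=1$.*

Both automata come from one construction.

**Theorem 3.3** *Fix a nontrivial game with the limit of the means payoff. From a decision procedure for a tree $T$ one can compute a probabilistic automaton $M_T$ such that:*

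1. *Every path of $T$ computes a pure strategy that is optimal after every history against $M_T$.*
2. *If $Z$ computes a strategy with an exponentially small gap against $M_T$, then $T$ has a path that is bounded pointwise by a $Z$-recursive function.*

For exact eventual optimality, a simpler version of the construction gives an equivalence, and it also covers discounting.

**Theorem 3.4** *Fix a nontrivial game. From a decision procedure for a tree $T$ one can compute a probabilistic automaton such that, for either payoff and every set $Z$, the following are equivalent:*

1. *$Z$ computes a path of $T$.*
2. *$Z$ computes an optimal pure strategy.*
3. *$Z$ computes an eventually optimal strategy.*

Applying this to a finite tree, and to the trees of (T2) and (T3), gives the following.

**Corollary 3.5** *Fix a nontrivial game and either payoff.*

1. *Some probabilistic automaton has no eventually optimal response. Hence no strategy is eventually dominant against probabilistic automata.*
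2. *For every hyperarithmetic $H$, some probabilistic automaton has an optimal response, and every set that computes an eventually optimal response to it computes $H$.*
3. *It is $\Sigma^1_1$-hard to decide whether a probabilistic automaton has an eventually optimal response.*

Finally we show that the rate in Theorem 3.2 is sharp.

**Theorem 3.6** *Fix any game, and a nondecreasing $f:\mathbb N\to\mathbb N$ with $f(k)=o(k)$ that is computable in time polynomial in $k$. There is a pure polynomial-time strategy $\sigma$ such that against every probabilistic automaton $M$:*

1. *Both $\Delta_k(\sigma)$ and $\Delta_k^*(\sigma)$ are at most $2^{-f(k)}$ for all large $k$.*
2. *For $0<\epsilon<1$, both gaps are at most $\epsilon$ once $k\ge(|S_{\rm I}|/p)^{O(n^2)}\log^2(2/\epsilon)$. Here $n$ is the number of states of $M$ and $p$ is its least positive transition probability.*
3. *If $M$ is deterministic then $\sigma$ is eventually optimal, and if $M$ is strongly connected then $\sigma$ is optimal.*

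For example, one polynomial-time strategy achieves a gap of $2^{-k/\log\log k}$ for all large $k$ against every automaton. Against $M_2$, no hyperarithmetic strategy achieves $2^{-ck}$ for all large $k$, however small $c>0$ is.

## 4 Proofs of Main Theorems

Sections 4.1–4.3 construct and analyze $M_T$, and Section 4.4 derives the lower bounds. Section 4.5 is independent of these and proves Theorem 3.6.

### 4.1 Counter programs

A *counter program* is a finite directed multigraph with a start vertex. Each edge carries one instruction: $\mathrm{inc}\ i$, $\mathrm{dec}\ i$ or $\mathrm{test}\ i$ for one of finitely many counters $i$, or else *mark*.

A sequence of edges is *valid* if it is a walk from the start vertex and every $\mathrm{test}\ i$ is preceded by equally many $\mathrm{inc}\ i$ and $\mathrm{dec}\ i$. It is *recurrent* if it is valid and has infinitely many marks. The next lemma is the usual encoding of paths by recurring computations; compare Harel [Har86].

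**Lemma 4.1** *From a decision procedure for $T$ one can compute a counter program, with a mark edge and a distinguished guess edge, such that:*

1. *Given a recurrent sequence, let $\alpha(i)$ count the guess edges between its $(i-1)$st and $i$th marks (from the beginning, if $i=1$). Then $\alpha$ is a path of $T$.*
2. *Every path of $T$ computes a recurrent sequence.*

**Proof:** Consider a register machine that stores a finite sequence, initially empty, and repeats the following steps. It increments a cleared register any number of times, using the guess edge. It appends the result to the stored sequence and decides whether that sequence is in $T$. If so it executes a mark, and otherwise it halts.

By Minsky [Min67], the deterministic steps need only increments and instructions of the form "if register $i$ is zero take one branch, otherwise decrement it and take the other." We represent the first branch by $\mathrm{test}\ i$. For the second we use a spare counter $i'$, which is zero on entry, and the edges
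$$\mathrm{dec}\ i;\quad(\mathrm{dec}\ i;\ \mathrm{inc}\ i')^*;\quad\mathrm{test}\ i;\quad(\mathrm{inc}\ i;\ \mathrm{dec}\ i')^*;\quad\mathrm{test}\ i'.$$
A star denotes a loop that may be taken any number of times.

If counter $i$ is zero on entry, there is no valid way through these edges. If it is positive there is exactly one, and it decrements $i$ and returns $i'$ to zero. A sequence that stays in one of these loops, or in the guessing loop, has finitely many marks. So the recurrent sequences are exactly the computations that guess a path of $T$. □

### 4.2 The automaton

Choose actions $a^*$ and $B^*$ with $u(a^*,B^*)=1$. For a mixed action $y$ of Player II let $w(y)=\max_a u(a,y)$. Since the game is nontrivial, $|S_{\rm II}|\ge2$, and $w(y)<1$ whenever $y$ has full support.

Let $y_1$ be uniform. Let $y_0$ be rational, of full support, and so close to $B^*$ that $w(y_0)>w(y_1)$. Put
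$$w=w(y_0)<1,\qquad\beta=w-w(y_1)>0,\qquad\eta=\min_{i=0,1}\big(1-y_i(B^*)\big)>0.$$
Let $a_0$ be a best reply to $y_0$, and let $a_1$ be any other action.

The *background strategy* of Player II draws its action from $y_1$ if Player I has just played $a_1$, and from $y_0$ otherwise. The automaton $M_T$ follows the background strategy until it *accepts*. From the next round on it plays $B^*$ forever. Whether it accepts depends on messages that Player I sends using the costly action $a_1$.

**Letters.** A round is *open* if it follows a round in which Player II did not play $B^*$. All other rounds are *closed*. The *letters* are the edges of the program of Lemma 4.1 and two further symbols, *skip* and *reset*. Number them $1,\dots,r$, and put $c=r+2$.

Consider Player I's actions in the open rounds only. A maximal block of exactly $i$ copies of $a_1$, where $1\le i\le r$, *delivers* letter $i$ in the open round that follows the block. Longer blocks deliver nothing. Thus any letter can be sent in at most $r+1$ open rounds. Playing $a_1^{r+1}a_0$ *cancels* any unfinished block without delivering a letter.

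In a given play, let $t_j$ be the round in which the $j$th letter is delivered. Let $o_j$ be the number of open rounds among the first $t_j$. The *attempt at $j$* is the sequence of edges among the first $j$ letters that come after the last reset (all of them, if there has been no reset). The $j$th letter is a *foul* if

- it is a mark and the attempt at $j$ is not valid, or
- it is a reset and $o_j\ne cj$.

So after an error every mark is a foul until the next reset. A reset avoids being a foul only if Player I has spent a constant fraction of the open rounds sending letters.

**Lemma 4.2** *Let $\lambda=4^{-c-2}$. There is a finite-state device with fair coins that watches the play and gives the $j$th letter a score $\xi_j\in\{-1,0,1\}$ when it is delivered. For every fixed play, the mean score $\varphi_j=E\xi_j$ is $0$ if the letter is not a foul, and is at least $\lambda^j$ if it is a foul.*

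It is essential that the exponent is the number of letters $j$, and not the number of rounds $t_j$.

**Proof:** A *comparator* receives *left* and *right* events. It holds two independent signs, each initially uniform on $\{-1,1\}$. At a left event, each sign equal to $1$ becomes $0$ with probability $1/2$. At a right event, each sign equal to $-1$ becomes $0$ with probability $1/2$. Its *reading* is the product of the two signs. (Squaring a mean by running two copies is a standard device; see [Paz71].) After $l$ left and $l'$ right events, the mean reading is
$$D(l,l')=\Big(\frac{2^{-l}-2^{-l'}}2\Big)^2.$$
This is $0$ if $l=l'$, and at least $4^{-\min(l,l')-2}$ otherwise.

One comparator serves as a clock. It receives a left event in every open round and $c$ right events at every letter, and it is never reinitialized. The score of a reset is the reading of the clock. Its mean is $D(o_j,cj)$. This is $0$ if $o_j=cj$, and at least $4^{-cj-2}\ge\lambda^j$ otherwise, however large $o_j$ may be.

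The remaining parts are reinitialized at every reset.

- A deterministic part checks that the attempt is a walk from the start vertex.
- Each counter has a comparator, whose left and right events are its increments and decrements.
- A register is initially empty. At each $\mathrm{test}\ i$, if the register is empty, then with probability $1/2$ it stores the reading of comparator $i$. A register that stores $0$ is not empty.

A mark scores 1 if the attempt is not a walk. Otherwise it scores the content of the register, or 0 if the register is empty.

Suppose that the attempt is a walk, and that at its $h$th test the tested counter has had $l_h$ increments and $l'_h$ decrements. The register is filled at that test with probability $2^{-h}$, independently of the comparators. Hence the mark has mean score
$$\varphi_j=\sum_h2^{-h}D(l_h,l'_h).$$
This is $0$ if the attempt is valid, and at least $2^{-j}4^{-j-2}\ge\lambda^j$ otherwise. All other letters score 0. □

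**Acceptance.** The automaton $M_T$ runs this device. At the start it also tosses a hidden fair coin.

- On heads, it accepts with probability $1/2$ at each mark, whether or not the mark is a foul.
- On tails, it gives a *verdict* with probability $1/2$ at each letter, until it has given one. A verdict at the $j$th letter is to accept with probability $(1-\xi_j)/2$, and otherwise never to accept.

All of this takes finitely many states and rational probabilities.

### 4.3 Payoffs against the automaton

The *shadow play* of $\sigma$ is the play of $\sigma$ against the background strategy alone. We can generate the real play by first generating the shadow play and then running the acceptance mechanism on it with independent coins. The two plays agree through the round of acceptance, and forever if there is no acceptance.

From now on, letters, fouls, $t_j$, $o_j$ and $\varphi_j$ refer to the shadow play. Let $J\le\infty$ be its number of letters and $m\le\infty$ its number of marks. Let $d$ be the upper density of the rounds in which Player I plays $a_1$. Given the shadow play, the probability of acceptance is
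$$F=\frac{1-2^{-m}}2+\frac12\sum_{j\le J}2^{-j}\,\frac{1-\varphi_j}2=\frac34-2^{-m-1}-2^{-J-2}-\frac14\sum_{j\le J}2^{-j}\varphi_j.\tag{2}$$

Call a strategy *quiet* if it has the following two properties.

- In every closed round $t$ after some fixed round, it plays $a^*$ if Player II played $B^*$ in all of the rounds $\lceil t/2\rceil,\dots,t-1$, and it plays $a_0$ otherwise.
- Almost surely in the shadow play, the open rounds in which it does not play $a_0$ have density zero.

**Lemma 4.3** *Every strategy $\sigma$ satisfies*
$$\pi(\sigma)\le w+(1-w)EF-\frac\beta4Ed\qquad\text{and}\qquad\limsup_{\delta\to1}\pi^\delta(\sigma)\le w+(1-w)EF.$$
*If $\sigma$ is quiet, then $\pi(\sigma)=\lim_{\delta\to1}\pi^\delta(\sigma)=w+(1-w)EF$.*

**Proof:** In the shadow play, the conditional mean payoff of a round is at most $w$. It is at most $w-\beta$ if Player I's previous action was $a_1$. By the strong law, the shadow averages almost surely have $\liminf\le w-\beta d$ and $\limsup\le w$.

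The real play equals the shadow play if there is no acceptance, which has conditional probability $1-F\ge1/4$. With acceptance the averages are at most 1. Together with (1), this gives both inequalities.

Now let $\sigma$ be quiet. After acceptance, all late rounds are closed and $\sigma$ plays $a^*$ in them, so $\mu_t\to1$. In the shadow play, the condition for playing $a^*$ holds in round $t$ with probability at most $(1-\eta)^{\lfloor t/2\rfloor}$. By the Borel–Cantelli lemma it holds only finitely often. So, outside a set of rounds of density zero, $a_0$ is played against $y_0$, and the shadow averages tend to $w$. The last claim now follows from (1). □

To *send* an infinite word of letters, Player I uses the quiet rule in closed rounds. In open rounds he first cancels any unfinished block and then transmits the letters in order. He does not begin the $i$th letter before round $i^2$, and he plays $a_0$ while waiting. This is quiet. The open rounds of a shadow play almost surely have lower density at least $\eta$, so the whole word is almost surely delivered.

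**Lemma 4.4** *For every $\sigma$ and $k$, put*
$$L_k=\frac{1-w}4\,E\Big[2^{-m}+\sum_{j:\,t_j>k}2^{-j}\varphi_j\Big].$$
*Then $\Delta_k(\sigma)\ge L_k+\frac\beta4Ed$ and $\Delta_k^*(\sigma)\ge L_k$. If $\sigma$ is quiet, and almost surely $m=\infty$ and no foul is delivered after round $k$, then both gaps are 0.*

**Proof:** Let
$$V=w+(1-w)\Big(\frac34-\frac14E\sum_{j:\,t_j\le k}2^{-j}\varphi_j\Big).$$
The number $\varphi_j$ depends only on the first $t_j$ rounds, so $V$ is the same for all $\sigma'\sim_k\sigma$. By (2) and Lemma 4.3, every such $\sigma'$ has $\pi(\sigma')\le V$ and $\limsup_\delta\pi^\delta(\sigma')\le V$. Under the hypotheses of the last claim, $\pi(\sigma)=\lim_\delta\pi^\delta(\sigma)=V$, which proves that claim.

For the lower bounds, let $\sigma_N$ follow $\sigma$ for $k$ rounds and then send $N$ skips followed by infinitely many marks. It is quiet, and it has $m=J=\infty$ almost surely. Every foul that it delivers after round $k$ has index greater than $N$. Therefore
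$$\pi(\sigma_N)=\lim_{\delta\to1}\pi^\delta(\sigma_N)\ge V-2^{-N}.$$
For $\sigma$ itself, (2) gives $w+(1-w)EF\le V-L_k$. Apply Lemma 4.3 to $\sigma$ and let $N\to\infty$. □

### 4.4 The lower bounds

**Proof of Theorem 3.3:** *Part 1.* By Lemma 4.1, a path of $T$ computes a recurrent sequence $z$. We describe a routine that can be started after any history. It uses the quiet rule in closed rounds. At any moment, let $o$ and $j$ be the numbers of open rounds and of letters so far. Let $\ell\le r+1$ be the number of open rounds needed to transmit a reset.

1. Cancel any unfinished block.
2. Transmit skips, without waiting, until $cj-o\ge0$.
3. Play $a_0$ for $c(j+1)-o-\ell$ open rounds, and then transmit a reset.
4. Send $z$.

Step 2 ends because each skip raises $cj-o$ by at least $c-(r+1)=1$. The waiting time in Step 3 is then positive, and it is chosen so that the reset is not a foul. Since $z$ is recurrent, the routine delivers no fouls, and almost surely it delivers infinitely many marks.

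Let $\sigma$ run this routine, restarting it whenever the history shows that Player I departed from it. Suppose any strategy is followed for $k$ rounds and $\sigma$ is followed afterwards. Then the last restart occurs by the end of round $k$, so Lemma 4.4 gives $\Delta_k=0$.

*Part 2.* Suppose $Z$ computes $\sigma$ and $\Delta_k(\sigma)=O(\theta^k)$, where $0<\theta<1$. We show that almost surely the shadow play has finitely many fouls and finitely many resets, and then we extract a path.

Letting $k\to\infty$ in Lemma 4.4 shows that $m=\infty$ and $d=0$ almost surely. Every letter uses at least one $a_1$, so $d=0$ implies
$$j/t_j\to0.\tag{3}$$

Lemma 4.4 also gives $E\sum_{j:\,t_j=k+1}2^{-j}\varphi_j=O(\theta^k)$. Choose $\kappa$ with $\theta<\kappa<1$, multiply by $\kappa^{-k-1}$, and sum over $k$. The result is finite, so almost surely
$$\sum_j\kappa^{-t_j}2^{-j}\varphi_j<\infty.$$
If the $j$th letter is a foul, its term is at least $\kappa^{-t_j}(\lambda/2)^j$. By (3) this quantity tends to infinity. So almost surely there are finitely many fouls.

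Almost surely $\liminf_j o_j/t_j\ge\eta$, and then (3) gives $o_j/j\to\infty$. Hence every sufficiently late reset is a foul, and there are finitely many resets.

The edges after the last reset include infinitely many marks that are not fouls. They therefore form a recurrent sequence. Let $\alpha$ be the random path of $T$ that this sequence encodes.

It remains to bound one such path effectively. Fix an integer $N$ and a rational $\rho>0$ such that, with probability greater than $\rho$, no reset is delivered after round $N$. For $i\ge1$ let $R_i$ be the round of the $i$th mark after round $N$. It is finite almost surely.

The event $R_i>t$ is determined by the first $t$ rounds, so $Z$ can approximate its probability to any precision. By searching, $Z$ can therefore compute a number $h(i)$ with
$$\Pr[R_i>h(i)]<\rho\,2^{-i}.$$
With positive probability there is no reset after round $N$ and also $R_i\le h(i)$ for all $i$. On that event, the $i$th mark of the final attempt is delivered by round $h(i)$. Hence $\alpha(i)\le h(i)$ for all $i$. □

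**Proof of Theorem 3.2:** Since $\Delta_k\le1$, a strategy fails to have an exponentially small gap exactly when $\limsup_k\Delta_k^{1/k}=1$. For $M_1$, apply Theorem 3.3 to a finite tree.

For $M_2$, apply it to the tree $T$ of (T1). Part 1 gives a pure strategy that is optimal after every history. Suppose a hyperarithmetic set $Z$ computes a strategy with an exponentially small gap. By Part 2 there is a $Z$-recursive function $h$ such that the sequences in $T$ bounded by $h$ form an infinite subtree.

By König's lemma, a node of this subtree lies on one of its paths exactly when it has extensions of every length in the subtree. The oracle $Z'$ decides this condition, so $Z'$ computes a path of $T$. That path is hyperarithmetic, which contradicts (T1). □

**Proof of Theorem 3.4:** Use the same construction without the letter *reset*. Lemmas 4.2–4.4 are unaffected.

If $Z$ computes a path, then it computes a recurrent sequence. Sending that sequence from the first round is optimal for both payoffs, by Lemma 4.4. So statement 1 implies statement 2, which clearly implies statement 3.

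Now suppose $Z$ computes a strategy for which one of the two gaps vanishes at $k$. Then $L_k=0$. So almost surely there are infinitely many marks and no fouls after round $k$. There are no resets, so the sequence of *all* edges delivered is almost surely recurrent.

It follows that every finite shadow history of positive probability has a valid sequence of edges. It also has an extension of positive probability with more marks. The histories of positive probability can be enumerated with oracle $Z$. So $Z$ can build an increasing chain of them with more and more marks. This yields a recurrent sequence, and hence a path of $T$. □

### 4.5 The upper bound

Fix an automaton $M$ with $n$ states and least positive transition probability $p$. Draw an edge from state $q$ to state $q'$ if some action leads from $q$ to $q'$ with positive probability. A *terminal component* is a strongly connected component with no outgoing edges.

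A *plan* of length $N$ is a pure strategy for $N$ rounds. For a terminal component $C$, let $W_N$ be the largest expected total payoff of a plan of length $N$, over all plans and all starting states in $C$. Put $g(C)=\inf_NW_N/N$.

**Lemma 4.5** *Under any strategy, almost surely on the event that $M$ enters $C$, we have $\limsup_t\mu_t\le g(C)$.*

**Proof:** Cut the play into blocks of $N$ rounds. Condition on the past and on the state at the start of a block. Within the block, Player I uses a mixture of plans. So if the state is in $C$, the conditional mean of the block's total is at most $W_N$. Apply the strong law, and then take the infimum over $N$. □

The definition of $g(C)$ lets Player I choose the starting state. The next lemma removes this advantage. It relies on Player I seeing his own payoffs.

**Lemma 4.6** *For every $\gamma<g(C)$ there is a plan, of some length $N$, whose expected total exceeds $\gamma N$ from every state of $C$.*

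**Proof:** We may assume $\gamma\ge0$. Choose $\gamma'$ with $\gamma<\gamma'<g(C)$, and put $\epsilon=g(C)-\gamma'$. Say that a play *survives $L$ rounds* if, for every $l\le L$, its first $l$ rounds earn at least $\gamma'l$.

We first find a state and a strategy that survive forever with positive probability. We use the covering argument familiar from the maximal ergodic theorem. Fix $L\ge1$ and $N\ge2L/\epsilon$, and take a state and a plan attaining $W_N\ge g(C)N$. Call $i\in\{0,\dots,N-L\}$ *good* if the play beginning in round $i+1$ survives $L$ rounds.

Scan the play from $i=0$. At a good index, advance by one round. At any other index, advance across a stretch of some length $l\le L$ that earns less than $\gamma'l$. Stop when $i>N-L$. The scan shows that the total payoff is at most
$$\gamma'N+\#\{\text{good indices}\}+L.$$
So the expected number of good indices is at least $\epsilon N/2$, and some fixed index is good with probability at least $\epsilon/2$. Conditioning on the history and the state at that index, we obtain a state of $C$ and a plan of length $L$ that survives from it with probability at least $\epsilon/2$.

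For each $L$ there are finitely many such pairs, and truncating the plan gives such a pair for a smaller $L$. By König's lemma there are a state $q^*\in C$ and a pure strategy $\tau$ that survives forever from $q^*$ with probability at least $\epsilon/2$.

Now start $M$ uniformly in $C$ and play in *trials*. At the start of a trial, choose a state $q$ whose conditional probability, given the history, is at least $1/n$. Play a word of length less than $n$ that leads from $q$ to $q^*$ with probability at least $p^n$. Then run $\tau$ afresh. Begin a new trial as soon as this run fails to survive.

Each trial lasts forever with conditional probability at least $p^n\epsilon/(2n)$. So almost surely some trial does, and then $\liminf_t\mu_t\ge\gamma'$. Every state of $C$ has positive initial probability, so this same pure strategy achieves $\liminf_t\mu_t\ge\gamma'$ almost surely from each of them. By Fatou's lemma, its first $N$ rounds form the required plan for all large $N$. □

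**Proof of Theorem 3.6:** Let $s=|S_{\rm I}|$. We may assume $s\ge2$.

*The strategy.* A *claim* is a plan together with a rational number $\gamma\in[-1,1]$, which we regard as the average payoff that the plan promises. The strategy follows the highest promise that has not been discredited. Related schemes appear in [RH08, ODC23].

Fix an algorithm that lists all claims. Let claim $i$ have length $N_i$ and promise $\gamma_i$, with $N_1=1$ and $\gamma_1=-1$. The *debt* of claim $i$ is the sum, over its completed executions, of $\gamma_iN_i$ minus the payoff earned.

Claim 1 never has positive debt and is always *eligible*. Any other claim $i$ is eligible in round $t$ if it is listed within $t$ steps, both $i$ and $N_i$ are at most $t^{1/4}$, and its debt is at most $\sqrt t$.

Let $E_j$ be the concatenation of all words in $S_{\rm I}^j$, so that $|E_j|=js^j$. Put
$$e(t)=\Big\lceil\sqrt{t\,(1+f(2t))}\,\Big\rceil.$$
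This function is nondecreasing and is $o(t)$. The strategy $\sigma$ plays in blocks. It chooses the block that begins in round $t$ as follows.

- If fewer than $e(t)$ rounds have been spent exploring, it *explores*. It plays $E_j$ for the largest $j$ with $|E_j|\le t^{1/4}$, or $E_1$ if there is no such $j$.
- Otherwise it executes the plan of the first eligible claim with the largest promise.

This takes time polynomial in $t$.

Every block that begins by round $k$ has length at most $b(k)=\max(s,k^{1/4})$. So at most $e(k)+b(k)=o(k)$ of the first $k$ rounds are spent exploring. When $b(k)\le k/4$, the number spent exploring is also at least
$$x(k)=\min\Big\{\frac k4,\ \sqrt{\frac{k\,(1+f(k))}2}\Big\}.$$
Indeed, if some claim is started in a round $t\in[k/2,k]$, then $e(t)$ rounds have already been spent exploring. If none is, at least $k/2-b(k)$ rounds are spent exploring.

*Payoff in a terminal component.* We show that $\mu_t\to g(C)$ almost surely on the event that $M$ enters $C$. Fix a rational $\gamma\in[-1,g(C))$. Let claim $i$ consist of this promise and the plan given by Lemma 4.6.

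Once $M$ is in $C$, each execution of claim $i$ changes its debt by a bounded amount, whose conditional mean is at most a fixed negative number. By the strong law, this debt is almost surely bounded above. So claim $i$ is eligible from some round on, and every claim executed after that round promises at least $\gamma$.

A claim is executed only when it is eligible. So at most $k^{1/4}$ claims have been used by round $k$, and each has debt at most $\sqrt k+k^{1/4}$. The total debt is thus at most $o(k)$. Completed executions fill $k-o(k)$ rounds, and their payoff equals their promised total minus the total debt. Hence $\liminf_k\mu_k\ge\gamma$. Now let $\gamma$ increase to $g(C)$ and use Lemma 4.5.

Let $P_k$ be the probability that $M$ is outside every terminal component after $k$ rounds. If $\sigma'\sim_k\sigma$, then the state after $k$ rounds has the same law under both strategies. When that state is in $C$, the averages of $\sigma$ tend to $g(C)$, and those of $\sigma'$ have upper limit at most $g(C)$. With (1), this gives
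$$\Delta_k(\sigma)\le P_k\qquad\text{and}\qquad\Delta^*_k(\sigma)\le P_k.\tag{4}$$

*Reaching a terminal component.* Put $\ell=n^2$. There is a word $z$ of length $\ell$ that leads from every state into a terminal component with probability at least $p^\ell$. To build it, take the starting states in turn. For each one, choose a state that it can reach on the word built so far, and append fewer than $n$ actions that can lead from there to a terminal component. Finally pad the word to length $\ell$. Appending actions does no harm, because terminal components are never left.

For $j\ge\ell$, divide each word of $S_{\rm I}^j$ into $\lfloor j/\ell\rfloor$ segments of length $\ell$ and a remainder. The number of these segments of $E_j$ that equal $z$ is
$$\lfloor j/\ell\rfloor\,s^{j-\ell}\ge\frac{|E_j|}{2\ell s^\ell}.$$

Every exploration block that begins in round $k_0=(\ell s^\ell)^4$ or later has $j\ge\ell$. The earlier blocks end by round $2k_0$. For all $k$ beyond a threshold of size $s^{O(n^2)}$ we have
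$$2k_0+b(k)\le\sqrt k/4\le x(k)/2.$$
For such $k$, completed exploration blocks with $j\ge\ell$ fill at least $x(k)/2$ of the first $k$ rounds. So on every play, at least $K=x(k)/(4\ell s^\ell)$ of these disjoint copies of $z$ are completed by round $k$.

Each copy begins at a stopping time at which $\sigma$ is committed to playing $z$. It therefore ends in a terminal component with conditional probability at least $p^\ell$. Hence
$$P_k\le(1-p^\ell)^K\le\exp\Big(-\frac{(p/s)^\ell}{4\ell}\,x(k)\Big).\tag{5}$$

Part 1 follows from (4) and (5), because $x(k)/(1+f(k))\to\infty$. Part 2 follows because $x(k)\ge\sqrt k/2$. For Part 3, a deterministic automaton has $p=1$, so $P_k=0$ for large $k$. A strongly connected automaton has $P_0=0$. □

## 5 Open Questions

Our lower bound on the rate is proved only for the limit of the means payoff. It uses the fact that this payoff penalizes a positive upper density of messages. For discounting, we have shown only that the gap need not reach zero.

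- Does every probabilistic automaton have a response for which $\Delta_k^*$ decays exponentially?
- How few states can an automaton have if it has an optimal response but no recursive eventually optimal response?
- Can the exponent $O(n^2)$ in Theorem 3.6 be lowered to $O(n)$ for a pure polynomial-time strategy?
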